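\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\snr}{\mathrm{SNR}}

\begin{document}
\title{A short proof of topology recovery in under-excited power grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The topology of a power grid can be learned from voltage fluctuations even if an unknown set of its nodes has no injection. Deka, Doddi, Misra and Salapaka proved this for noisy measurements, with explicit thresholds and an explicit signal-to-noise requirement. This paper gives a short, self-contained proof of their theorem. We write all phase angles in terms of those at the excited nodes. Both regression tests of the algorithm are then settled by inspecting one coefficient of the residual, and the same substitution gives the inverse covariance test. The proof also lowers a quartic term in the signal-to-noise requirement to a quadratic one. An example shows that the test for zero injection needs this quadratic order.
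\end{abstract}

\begin{IEEEkeywords}
Topology learning, zero-injection nodes, constrained regression, Kron reduction, inverse covariance.
\end{IEEEkeywords}

\section{Introduction}
Grid operators often have many voltage meters but little direct information on which lines are in service. This has led to a large literature on inferring the topology from nodal data, surveyed in \cite{tutorial}. Some methods also use measured currents \cite{yuan} or a known injection covariance \cite{rayas}. With voltages alone, the edges can be read from the signs of the inverse covariance matrix, both in radial grids \cite{bolognani} and in meshed grids without triangles \cite{meshed}. This requires every injection to fluctuate, since one zero-injection node makes the covariance singular. Deka, Doddi, Misra and Salapaka \cite{source} removed that requirement. Their algorithm finds the zero-injection nodes by one regression, finds their neighbors by a second, and applies the sign test to the remaining nodes. Their main theorem \cite[Theorem~8]{source} states that it is asymptotically exact when the signal-to-noise ratio ($\snr$) is at least an explicit bound.\footnote{Numbering and comparisons refer to the arXiv version of \cite{source}, which contains the only proof known to us. We have not seen the text of the journal version.} The difficult step is a lower bound on the regression cost of an excited node. It is proved in \cite[Appendix~A]{source} by projecting onto the range of the singular covariance, interlacing eigenvalues, splitting the projection coefficients by sign, and minimizing a piecewise quadratic function in four cases. The aim of this article is a proof that needs none of these steps.

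\subsection{Contribution}
We use the phase angles of the excited nodes as coordinates. Every other angle is a weighted average of its neighbors' angles, with weights between $1/s$ and $1-1/s$, where $s$ is the largest weighted degree divided by the smallest susceptance. Hence, when an excited angle is regressed on the other angles, it keeps a coefficient of at least $1/s$ in the residual. This observation replaces the argument above. The same formula for the residual handles the second regression, and the same coordinates give the inverse covariance without block inversion. Only elementary linear algebra is used.

The resulting theorem contains that of \cite{source}, for the same algorithm and structural assumptions. The two conditions $\snr\ge 2(1+s^2+s^4)$ and $\snr\ge16\sqrt2\,s^2$ of \cite{source} are replaced by $\snr\ge 8s^2$. The third condition is unchanged.

Several ingredients come from earlier work. Detecting vertices by their distance from the convex hull of other points is standard in separable nonnegative matrix factorization \cite{arora}. In that setting, Gillis and Luce \cite[Section~2.1]{gillis} derive a margin from an upper bound on the mixing weights, and our lower bound applies the same idea to power flows. The upper bound on the cost of a zero-injection node and the loop count in Section~\ref{sec:excited} are from \cite{source}. The sign test is from \cite{bolognani,meshed}, and the elimination of zero-injection nodes is Kron reduction \cite{kron}. All facts that we need from these works are proved below.

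Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:zero} treats the two regressions. Section~\ref{sec:excited} treats the remaining edges and concludes with the main theorem. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The grid is a connected simple graph $\cG$ on $\cV\cup\{0\}$, where $0$ is the reference node. We write $i\sim j$ if $(ij)$ is an edge. A loop of size $l$ is a cycle with $l$ edges. Edge $(ij)$ has susceptance $\beta_{ij}>0$, and we set
\[
w_i=\sum_{j\sim i}\beta_{ij},\quad
\beta_{\min}=\min_{i\sim j}\beta_{ij},\quad
s=\max_{i\in\cV}\frac{w_i}{\beta_{\min}}\ge1 .
\]
The extreme singular values of a matrix are $\sigma_{\min}$ and $\sigma_{\max}$.

\subsection{Power flow model}
The injections $p$ and phase angles $\theta$ are zero-mean random vectors with finite variances. They satisfy $\theta_0=0$ and the DC power flow equations
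\begin{equation}\label{eq:dc}
p_i=\sum_{j\sim i}\beta_{ij}(\theta_i-\theta_j),\qquad i\in\cV .
\end{equation}
An unknown set $\cU\subset\cV$ consists of the \emph{zero-injection} nodes, at which $p_u=0$. The nodes of $\cC=\cV\setminus\cU$ are \emph{excited}. (In \cite{source}, $\cC$ and $s$ are written $\cU_c$ and $\textsc{s}_{id}$.) Let $D$ and $S$ be the covariance matrices of the subvectors $p_\cC$ and $\theta_\cC$.

\begin{assumption}\label{a:diag}
$D$ is diagonal and positive definite.
\end{assumption}

\subsection{Recovery from noisy measurements}
At the nodes of $\cV$ we observe $\tilde\theta=\theta+n$. The noise $n$ is independent of $\theta$, with mean zero and covariance $\Sigma_n\succ0$, which need not be diagonal. The task is to recover the set $\cE$ of edges between non-reference nodes. The relevant parameters are
\begin{equation}\label{eq:par}
\begin{aligned}
\lambda&=\sigma_{\min}(S), &\nu&=\sigma_{\max}(\Sigma_n),\\
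\snr&=\lambda/\nu, &\gamma&=\beta_{\min}^2/\max_{k\in\cC}D_{kk}.
\end{aligned}
\end{equation}
As in \cite{source}, we analyze the tests on the exact covariance of $\tilde\theta$. The passage to sample covariances is made in Theorem~\ref{thm:main}.

\section{Finding zero-injection nodes and their neighbors}\label{sec:zero}
\subsection{Structural assumption}
\begin{assumption}\label{a:internal}
Each node of $\cU$ has at least two neighbors, and none of them lies in $\cU$.
\end{assumption}

At $u\in\cU$, Eq.~\eqref{eq:dc} reads $\theta_u=\sum_{k\sim u}(\beta_{uk}/w_u)\theta_k$, and each neighbor $k$ is either excited or the reference. Thus, for every $j\in\cV\cup\{0\}$,
\begin{equation}\label{eq:P}
\theta_j=\sum_{k\in\cC}P_{jk}\theta_k,\quad
P_{jk}=\begin{cases}
1 & j=k,\\
\beta_{jk}/w_j & j\in\cU,\ j\sim k,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The weights $\beta_{uk}/w_u$ at $u$ add up to one, each is at least $1/s$, and there are at least two of them. Therefore
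\begin{equation}\label{eq:weights}
\frac1s\le P_{uk}\le1-\frac1s\qquad(u\in\cU,\ k\in\cC,\ u\sim k).
\end{equation}

\subsection{The two regressions}
For $i\in\cV$ and $x\in\mathbb R^{\cV\setminus\{i\}}$, let
\[
f_i(x)=\mathbb E\Big[\Big(\tilde\theta_i-\sum_{j\ne i}x_j\tilde\theta_j\Big)^2\Big].
\]
Call $x$ \emph{feasible} if $x\ge0$ and $\sum_jx_j\le1$. The feasible set is compact and convex, and $f_i$ is strictly convex because $\Sigma_n\succ0$. So each of the two problems below has a unique minimizer.

\smallskip\noindent\textbf{Regression on all nodes:} For $i\in\cV$,
\begin{equation}\label{eq:reg1}
c_i=\min\{f_i(x): x\text{ feasible}\}.
\end{equation}

\begin{theorem}\label{thm:nodes}
Under Assumption~\ref{a:internal}, $c_u<2\nu$ for all $u\in\cU$, and $c_i>\lambda/s^2$ for all $i\in\cC$.
\end{theorem}

\noindent\textbf{Regression on excited nodes:} For $u\in\cU$,
\begin{equation}\label{eq:reg2}
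b^u=\arg\min\{f_u(x): x\text{ feasible, supported on }\cC\}.
\end{equation}

\begin{theorem}\label{thm:nbrs}
Let Assumption~\ref{a:internal} hold and $\snr\ge8s^2$. For $u\in\cU$ and $k\in\cC$, we have $b^u_k>1/(2s)$ if $u\sim k$, and $b^u_k<1/(2s)$ otherwise.
\end{theorem}

Both theorems follow from one computation.

\begin{lemma}\label{lem:res}
Let Assumption~\ref{a:internal} hold.

(a) For all $i\in\cV$, all $k\in\cC$ and all $x$,
\[
f_i(x)>\lambda\Big(P_{ik}-\sum_{j\ne i}x_jP_{jk}\Big)^2 .
\]

(b) For all $u\in\cU$, $c_u\le f_u(b^u)<2\nu$.
\end{lemma}

\begin{proof}
Put $z_k=P_{ik}-\sum_{j\neq i}x_jP_{jk}$. By \eqref{eq:P}, the residual is the sum of the independent terms $z^T\theta_\cC$ and $n_i-\sum_{j\ne i}x_jn_j$. The first has variance $z^TSz\ge\lambda z_k^2$. The variance of the second is positive and at most $\nu(1+\|x\|_2^2)$. This gives (a).

For (b), take $i=u$ and $x_k=P_{uk}$ on $\cC$, with zeros elsewhere. This $x$ is allowed in \eqref{eq:reg2}, it gives $z=0$, and $\|x\|_2^2\le\|x\|_\infty\|x\|_1<1$ by \eqref{eq:weights}.
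\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodes}]
The first claim is Lemma~\ref{lem:res}(b). Let $i\in\cC$. Then $P_{ii}=1$, while $P_{ji}\le1-1/s$ for all $j\ne i$ by \eqref{eq:P} and \eqref{eq:weights}. Every feasible $x$ thus satisfies
\[
P_{ii}-\sum_{j\ne i}x_jP_{ji}\ge 1-(1-1/s)=1/s .
\]
Apply Lemma~\ref{lem:res}(a) with $k=i$ at the minimizer of \eqref{eq:reg1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nbrs}]
As $b^u$ is supported on $\cC$, we have $\sum_jb^u_jP_{jk}=b^u_k$. Lemma~\ref{lem:res} gives
\[
\lambda(P_{uk}-b^u_k)^2<f_u(b^u)<2\nu\le\lambda/(4s^2),
\]
so $|P_{uk}-b^u_k|<1/(2s)$. Finally, $P_{uk}\ge1/s$ if $u\sim k$, and $P_{uk}=0$ otherwise.
\end{proof}

\section{Finding edges between excited nodes}\label{sec:excited}
\subsection{Structural assumption}
\begin{assumption}\label{a:loops}
$\cG$ has no loop of size $3$, no loop of size $4$ that meets $\cU$, and no loop of size $5$ with two or more nodes in $\cU$.
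\end{assumption}

\subsection{The inverse covariance test}
Let $\tilde S$ be the covariance matrix of $\tilde\theta_\cC$.

\begin{theorem}\label{thm:edges}
Let Assumptions~\ref{a:diag}--\ref{a:loops} hold and $\snr\ge1/(\gamma\lambda)$. Let $i,j\in\cC$ be distinct and have no common neighbor in $\cU$. Then $(\tilde S^{-1})_{ij}<-\gamma$ if $i\sim j$, and $(\tilde S^{-1})_{ij}>-\gamma$ otherwise.
\end{theorem}

We first find the gap between the two cases without noise.

\begin{lemma}\label{lem:gap}
Under Assumptions~\ref{a:diag}--\ref{a:loops}, $\lambda>0$. For $i,j$ as in Theorem~\ref{thm:edges}, $(S^{-1})_{ij}\le-2\gamma$ if $i\sim j$, and $(S^{-1})_{ij}\ge0$ otherwise.
\end{lemma}

\begin{proof}
Substituting \eqref{eq:P} in \eqref{eq:dc} gives $p_\cC=K\theta_\cC$, where, for distinct $k,m\in\cC$,
\begin{equation}\label{eq:K}
K_{kk}=\sum_{l\sim k}\beta_{kl}(1-P_{lk}),\quad
K_{km}=-\sum_{l\sim k}\beta_{kl}P_{lm}.
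\end{equation}
Both sums have nonnegative terms. In particular $K_{km}\le0$, and by \eqref{eq:P} it vanishes unless $k$ and $m$ are \emph{linked}, that is, joined by an edge or by a two-edge path through $\cU$. Since $KSK^T=D\succ0$, both $K$ and $S$ are invertible. Hence $\lambda>0$ and $S^{-1}=K^TD^{-1}K$, or
\begin{equation}\label{eq:prec}
(S^{-1})_{ij}=\sum_{k\in\cC}K_{ki}K_{kj}/D_{kk}.
\end{equation}

If $i\not\sim j$, then $i$ and $j$ are not linked, so the terms $k=i,j$ vanish. All other terms are nonnegative.

If $i\sim j$, then no third node $k\in\cC$ is linked to both. Indeed, the two links could not share a node of $\cU$, as $i$ and $j$ have no common neighbor there. Together with $(ij)$ they would form a loop of size $3+t$ with $t\in\{0,1,2\}$ nodes in $\cU$, contrary to Assumption~\ref{a:loops}. So only the terms $k=i,j$ remain in \eqref{eq:prec}. Keeping just the summand $l=j$ in \eqref{eq:K} gives $K_{ii}\ge\beta_{ij}$ and $K_{ij}\le-\beta_{ij}$. The term $k=i$ is therefore at most $-\gamma$. Exchanging $i$ and $j$ gives the same bound for the term $k=j$.
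\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edges}]
The matrix $\tilde S-S$ is a principal submatrix of $\Sigma_n\succ0$. So its spectral norm is at most $\nu$, and $\sigma_{\min}(\tilde S)>\lambda$. Consequently
\[
S^{-1}-\tilde S^{-1}=S^{-1}(\tilde S-S)\tilde S^{-1}
\]
has spectral norm less than $\nu/\lambda^2\le\gamma$. Each of its entries is then less than $\gamma$ in absolute value, and Lemma~\ref{lem:gap} finishes the proof.
\end{proof}

\subsection{The recovery theorem}
\textbf{Learning algorithm:} Algorithm~\ref{alg} restates the algorithm of \cite{source} in our notation.

\begin{algorithm}[ht]
\caption{Topology learning, from \cite{source}}\label{alg}
\textbf{Input:} Covariance of $\tilde\theta$, thresholds $\tau_1,\tau_2,\tau_3>0$\\
\textbf{Output:} A set of edges on $\cV$
\begin{algorithmic}[1]
\State Solve \eqref{eq:reg1} at each node. Set $\hat\cU=\{i:c_i\le\tau_1\}$ and $\hat\cC=\cV\setminus\hat\cU$.
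\State For each $u\in\hat\cU$, solve \eqref{eq:reg2} with $\hat\cC$ in place of $\cC$. Output $(uk)$ whenever $b^u_k\ge\tau_2$.
\State Invert the covariance of $\tilde\theta_{\hat\cC}$. For distinct $i,j\in\hat\cC$ that received no common neighbor in Step 2, output $(ij)$ if entry $(i,j)$ of the inverse is less than $-\tau_3$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a:diag}--\ref{a:loops} hold, and let
\[
\snr\ge\max\Big(\frac1{\gamma\lambda},\,8s^2\Big).
\]
Take any $\tau_1\in[2\nu,\lambda/s^2]$, and take $\tau_2=1/(2s)$ and $\tau_3=\gamma$. Then Algorithm~\ref{alg} outputs exactly $\cE$ when it is given the covariance of $\tilde\theta$, or any covariance matrix sufficiently close to it. In particular, if the sample covariances converge almost surely to that of $\tilde\theta$, then almost surely the output is $\cE$ for all large sample sizes.
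\end{theorem}

\begin{proof}
By Theorem~\ref{thm:nodes}, Step 1 gives $\hat\cU=\cU$. By Theorem~\ref{thm:nbrs}, Step 2 outputs exactly the edges between $\cU$ and $\cC$. There are no edges within $\cU$. The pairs skipped in Step 3 are not edges, since $\cG$ has no loop of size $3$. All other pairs in $\cC$ are decided correctly by Theorem~\ref{thm:edges}.

These finitely many comparisons with the thresholds are all strict. Each compared quantity is continuous in the positive definite input matrix: it is a minimum over a fixed compact set, an entry of a unique minimizer over such a set, or an entry of an inverse. So nearby inputs give the same output.
\end{proof}

\textbf{Thresholds:} The main theorem of \cite{source} is the following special case.

\begin{corollary}[{\cite[Theorem 8]{source}}]\label{cor}
Let Assumptions~\ref{a:diag}--\ref{a:loops} hold, and let
\[
\snr\ge\max\Big(\frac1{\gamma\lambda},\,16\sqrt2\,s^2,\,2(1+s^2+s^4)\Big).
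\]
Then Algorithm~\ref{alg} with $\tau_1=\lambda/(1+s^2+s^4)$, $\tau_2=1/(2s)$ and $\tau_3=\gamma$ recovers $\cE$ in the large sample limit.
\end{corollary}

\begin{proof}
We have $16\sqrt2\ge8$ and $2\nu\le\tau_1\le\lambda/s^2$, so Theorem~\ref{thm:main} applies.
\end{proof}

\textbf{Note:} (a) In \cite[Theorem~8]{source} the numerator of $\tau_1$ is printed as $\sigma_{\min}(\Sigma_\theta)$, where $\Sigma_\theta$ is the covariance of $\theta_\cV$. This is zero when $\cU\ne\emptyset$. We have read it as $\lambda$, the value in \cite[Theorem~3]{source}.

Reading it as the least nonzero eigenvalue $\lambda_+$ of $\Sigma_\theta$ is also covered. The $\cV\times\cC$ matrix $P$ contains an identity block, and has row sums at most $1$ and column sums at most $1+s$. So $I\preceq P^TP\preceq(1+s)I$, and $\Sigma_\theta=PSP^T$ gives $\lambda\le\lambda_+\le(1+s)\lambda$. Thus $\lambda_+/(1+s^2+s^4)$ also lies in $[2\nu,\lambda/s^2]$.

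(b) If $n=0$, Lemma~\ref{lem:res} holds with weak inequalities. The same proofs then give $c_u=0$, $c_i\ge\lambda/s^2>0$ and $b^u_k=P_{uk}$ for $u\in\cU$ and $i,k\in\cC$. With Lemma~\ref{lem:gap}, this proves exact recovery in the noiseless setting as well.

\section{An example}\label{sec:example}
The following example is not needed for the proof. It shows that Step 1 can fail at an $\snr$ of order $s^2$, whatever its threshold.

Let $\cG$ be the path $0,1,\dots,5$, with $\cU=\{2,4\}$ and $D=I$. Let $\beta_{45}=a\ge1$, and let all other susceptances be $1$, so that $s=a+1$. With $r=a/(a+1)$, Eq.~\eqref{eq:K} gives
\[
K=\begin{bmatrix}3/2&-1/2&0\\-1/2&1/2+r&-r\\0&-r&r\end{bmatrix}.
\]
This symmetric matrix has absolute row sums at most $3$, and $S^{-1}=K^2$. Hence $\lambda\ge1/9$. Take the noise independent across nodes, with variance $4/a^2$ at node $2$ and $1/a^2$ elsewhere. Then $\snr\ge(s-1)^2/36$.

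The noise at node $2$ alone gives $c_2\ge4/a^2$. On the other hand, $\theta_5-\theta_4=p_5/a$, so
\[
c_5\le\mathbb E[(\tilde\theta_5-\tilde\theta_4)^2]=3/a^2<c_2 .
\]
Every $\tau_1$ that puts the zero-injection node $2$ in $\hat\cU$ also puts the excited node $5$ there.

\section{Conclusion}\label{sec:conclusion}
The recovery theorem for under-excited grids follows from the substitution \eqref{eq:P}. In the regression residual it identifies the zero-injection nodes and their neighbors, and in the flow equations it identifies the remaining edges. The two regressions succeed once $\snr\ge8s^2$, and for the first of them the order $s^2$ cannot be lowered. We make no such claim for the condition $\snr\ge1/(\gamma\lambda)$, or for other algorithms. Like the theorem of \cite{source}, our result concerns the DC model. In the linearized AC model the averaging weights are complex, and a noise bound there would need a substitute for \eqref{eq:weights}.

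\end{document}
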